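# Distributed Online Gradient Descent with Compressed Communication: Tight Regret and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study DC-DOGD, the basic single-step algorithm for distributed online convex optimization with compressed communication. Its known regret bound is super-linear in the number of learners $n$, and recent methods avoid this dependence by updating in blocks. We ask whether the super-linear dependence is real. The answer is governed by a sharp threshold on the consensus step size $\gamma$, located at $\gamma_*=\frac{1-\sqrt{1-\omega}}{1+\sqrt{1-\omega}}$, where $\omega$ is the compression quality factor. For $\gamma\le\gamma_*$, every learner has regret $O(n\sqrt{\tau T/\gamma})$, where $\tau$ is a mixing time of the network, and this bound is tight on every network. In particular, the unmodified algorithm improves on the bounds of its blocked successor Top-DOGD. For $\gamma_*<\gamma<2\gamma_*$, the algorithm is stable on every network and the average regret remains linear in $n$. However, on certain bounded-degree expanders one learner suffers regret $\Omega(n^{1+\alpha}\sqrt T)$ with $\alpha>0$. As $\gamma$ approaches $2\gamma_*$, the exponent $\alpha$ approaches its largest possible value, $1/4$. From $2\gamma_*$ onward, the regret can be linear in $T$. The intermediate phase also occurs for random sparsification, even when only 1% of the coordinates are dropped.

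## 1 Introduction

In distributed online convex optimization (D-OCO) (Yan et al., 2013), $n$ learners occupy the nodes of an undirected graph. In round $t\in[T]$, learner $i$ plays a point $x_i(t)$ of a convex set $\mathcal X\subseteq\mathbb R^d$, observes a convex loss $f_{t,i}$, and sends one message to its neighbors. Its decisions are judged on the losses of the whole network, through the regret
$$R(T,i)=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x_i(t))-\min_{x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x).$$
A guarantee is required for every learner, so it is not enough to control the network average.

For compressed messages, the basic algorithm is DC-DOGD (Tu et al., 2022; see also Cao and Başar, 2023). It takes one gradient step and one compressed gossip step per round, and its known regret bound grows like $n^{3/2}$. Yang et al. (2026a) trace the loss in this bound to consensus, compression and projection errors. Their method, Top-DOGD, freezes the decisions during long blocks, gossips repeatedly, and transmits the projection error separately. This makes the regret nearly linear in $n$. The subsequent algorithms of Zhou et al. (2026) and Yang et al. (2026b) also use blocks.

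These works improve an upper bound by changing the algorithm, and they leave open whether the original algorithm has the defect. *Can the regret of DC-DOGD really be super-linear in $n$ on a well-connected network, and if so, what causes it?*

**Table 1.** Regret bounds of the form $O(n\sqrt{KT})$ for convex losses and $O(nK\ln T)$ for strongly convex losses. Here $\rho$ is the spectral gap and $\tau\le(3+\ln n)/\rho$.

| Source | Algorithm | Blocks | $K$ |
|---|---|---|---|
| Tu et al. (2022), convex | DC-DOGD | no | $\max\{\omega^{-4}\rho^{-8}n,\ \omega^{-8}\rho^{-16}\}$ |
| Tu et al. (2022), strongly convex | DC-DOGD | no | $\max\{\omega^{-2}\rho^{-4}\sqrt n,\ \omega^{-4}\rho^{-8}\}$ |
| Yang et al. (2026a) | Top-DOGD | yes | $\omega^{-1}\rho^{-2}\ln n$ |
| Zhou et al. (2026) | CD-FTGL | yes | $\omega^{-1}\rho^{-2}\ln n$ |
| Yang et al. (2026b) | Ascent-FTRL | yes | $\omega^{-1}\rho^{-1/2}\ln n\ln(2/\rho)$ |
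| **This work** | DC-DOGD, $\gamma=\omega/4$ | no | $\omega^{-1}\tau$ |

**Results.** We determine exactly for which consensus step sizes the super-linear dependence occurs. There are three phases, shown in Table 2. The threshold that protects every learner is exactly *half* of the threshold that keeps the network stable. Between the two, compression errors can concentrate on one learner while the mean-square errors over the network remain small.

In the first phase we characterize the regret on every network up to absolute constants. The bound improves on Top-DOGD by a factor of order at least $\rho^{-1/2}$. On rapidly mixing networks, such as complete graphs and hypercubes, it also improves on Ascent-FTRL.

**Table 2.** The phases of DC-DOGD for convex losses and a tuned constant learning rate. The worst case is taken over compressors and over networks whose gap is at least a sufficiently small constant. Only $n$ and $T$ are displayed.

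| Step size | Average over learners | Worst learner |
|---|---|---|
| $\gamma\le\gamma_*$ | $O(n\sqrt T)$ | $O(n\sqrt{T\ln n})$ |
| $\gamma_*<\gamma<2\gamma_*$ | $O(n\sqrt T)$ | $\Omega(n^{1+\alpha}\sqrt T)$ and $O(n^{5/4}\sqrt T)$ |
| $2\gamma_*\le\gamma\le2$ | | $\Omega(nT)$ |

**Techniques.** Earlier analyses of DC-DOGD sum the errors over the network and then bound one learner's error by the sum, which loses a factor $\sqrt n$. We prove a potential inequality for a *single* learner, in which the projection costs nothing. When $\gamma\le\gamma_*$, it shows that the squared errors, summed over time, are almost subharmonic on the graph. A maximum principle then compares the worst learner with the average. For the lower bound, we reduce the regret to an $\ell_\infty$ resolvent norm. We then construct expanders on which a small oscillation grows geometrically as it travels toward one node.

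**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|B\|_\infty=\max_i\sum_j|B_{ij}|$. A bar denotes an average over learners, and $J=\mathbf 1\mathbf 1^\top/n$. Matrices act on the learner index, so $(Px)_i=\sum_jP_{ij}x_j$.

## 2 Related Work

### 2.1 Distributed Online Convex Optimization

With exact communication, Yan et al. (2013) prove an $O(n^{5/4}\rho^{-1/2}\sqrt T)$ bound for distributed gradient descent. In that setting, estimating the rows of $P^k-J$ in $\ell_1$ replaces the extra power of $n$ by logarithms, as in Duchi et al. (2012). This argument does not directly cover compression, because the compression errors depend on the disagreement and feed back into it.

Wan et al. (2024) obtain the nearly optimal rate $\tilde O(n\rho^{-1/4}\sqrt T)$ through blocking and accelerated gossip. Yang et al. (2026b) extend it to compressed communication, matching the lower bound $\Omega(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ of Yang et al. (2026a) up to logarithms. That lower bound comes from delays on a cycle, and it does not address the behavior of DC-DOGD on expanders.

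### 2.2 Compressed Communication

DC-DOGD is built on Choco-gossip (Koloskova et al., 2019), whose original analysis gives the rate $1-\Omega(\omega\rho^2)$. The work closest to our network-average estimate is Zhang et al. (2021). For unconstrained averaging, they prove convergence when $\gamma\|I-P\|_2<\omega/(2-\omega)$ and obtain the rate $1-\Omega(\omega\rho)$. The linear dependence on $\rho$ for the total error is therefore due to them. Our Lemma A.1 covers the full stable range, with projections and adversarial gradients. The ratio $\gamma_*$ also appears in the optimal step size of single-worker error feedback (Thomsen et al., 2025). Neither work separates one learner from the average.

### 2.3 Amplification in Networks

The growth of disturbances along a stable chain of vehicles is known as string instability (Swaroop and Hedrick, 1996). Besselink and Knorn (2018) study disturbance bounds that are uniform in the size of a network. Our lower bound is an instance of this effect on an undirected expander. It uses the classical fact that the $\ell_p$ spectrum of a regular tree depends on $p$ (Figà-Talamanca and Picardello, 1983). Our local potential is a storage function in the sense of Willems (1972).

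## 3 Main Results

### 3.1 Preliminaries

We work under the assumptions of Yang et al. (2026a), with $n\ge2$.

**Assumption 1 (Communication matrix).** The matrix $P$ is supported on the graph, symmetric, doubly stochastic and positive semidefinite. Its spectral gap $\rho=1-\sigma_2(P)$ is positive.

**Assumption 2 (Domain and losses).** The set $\mathcal X$ is closed and convex, contains $0$, and has diameter at most $D$. On $\mathcal X$, every $f_{t,i}$ is convex and satisfies $\|\nabla f_{t,i}\|\le G$.

**Assumption 3 (Compressor).** For some $\omega\in(0,1)$ and all $v$, we have $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\omega)\|v\|^2$.

These assumptions hold throughout. The compressor uses fresh randomness in each round, which may be correlated across learners. Our upper bounds allow adaptive adversaries, and our lower bounds use oblivious ones.

Let $L=I-P$ and $\beta=\|L\|_2$, so that $\rho\le\beta\le1$. Define
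$$q=\sqrt{1-\omega},\qquad \gamma_*=\frac{1-q}{1+q}\in\left[\frac\omega4,\omega\right],\qquad \tau=\|L^\dagger\|_\infty,$$
where $L^\dagger=\sum_{k\ge0}(P^k-J)$ is the pseudo-inverse. The quantity $\tau$ is at most a constant times the total-variation mixing time of $P$. Since $L^\dagger$ has the eigenvalue $1/\rho$ and $\|P^k-J\|_\infty\le\min\{2,\sqrt n(1-\rho)^k\}$, we have
$$1/\rho\le\tau\le(3+\ln n)/\rho.$$

DC-DOGD maintains a decision $x_i$ and a replica $\hat x_i$ that the neighbors of $i$ also know. It starts from $x_i(1)=\hat x_i(1)=0$. With $g_i(t)=\nabla f_{t,i}(x_i(t))$, it performs
$$\begin{aligned}
m_i(t)&=-\gamma(L\hat x(t))_i-\eta_tg_i(t),\\
x_i(t+1)&=\Pi_{\mathcal X}\big(x_i(t)+m_i(t)\big),\\
\hat x_i(t+1)&=\hat x_i(t)+\mathcal C\big(x_i(t+1)-\hat x_i(t)\big).
\end{aligned}\tag{1}$$
We allow any $\gamma\in(0,2]$.

### 3.2 Our Improved Analysis

**Motivation.** The neighbors of a learner see only its replica. We therefore seek a descent inequality whose linear term involves $\hat x_i$ instead of $x_i$. Define
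$$e_i(t)=x_i(t)-\hat x_i(t),\qquad E_i(t)=\|e_i(t)\|^2/q,\qquad S_i(t;y)=\|x_i(t)-y\|^2+E_i(t).$$

**Lemma 3.1 (Local potential).** There are random variables $\xi_i(t)$ with $\mathbb E\xi_i(t)\le0$ such that, simultaneously for all $y\in\mathcal X$,
$$E_i(t+1)\le qE_i(t)+\frac q{1-q}\|m_i(t)\|^2+\xi_i(t),\tag{2}$$
$$S_i(t+1;y)\le S_i(t;y)+2\langle m_i(t),\hat x_i(t)-y\rangle+\frac{\|m_i(t)\|^2}{\gamma_*}+\xi_i(t).\tag{3}$$

This lemma explains both thresholds. Ignore the gradients for a moment. If $\gamma\le\gamma_*$, the two terms of (3) that involve $m_i$ sum to at most $\gamma(\|(P\hat x)_i-y\|^2-\|\hat x_i-y\|^2)$. Over time, no learner then passes on more squared error than it receives. If we sum (3) over the learners first, the weaker condition $\gamma\beta<2\gamma_*$ already makes the total potential decrease.

The first observation leads to the following guarantees, whose hidden constants are absolute.

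**Theorem 3.2.** Let $\gamma\le\gamma_*$ and $\eta_t=\frac DG\sqrt{\frac{\gamma}{\tau T}}$. For every $i\in[n]$,
$$\mathbb E R(T,i)=O\big(nGD\sqrt{\tau T/\gamma}\big).$$

**Theorem 3.3.** Let the losses be $\mu$-strongly convex, let $\gamma\le\gamma_*$, and let $\eta_t=\frac1{\mu(t-1+400\tau/\gamma)}$. For every $i\in[n]$,
$$\mathbb E R(T,i)=O\left(\frac{nG^2\tau\ln(T+1)}{\mu\gamma}\right).$$

**Remark.** The network-independent choice $\gamma=\omega/4$ gives $O(\omega^{-1/2}\rho^{-1/2}n\sqrt{T\ln n})$ and $O(\omega^{-1}\rho^{-1}n\ln n\ln T)$. Thus neither blocking nor projection error compensation is needed to improve on the bounds of Top-DOGD.

To compare with Ascent-FTRL, compare $\tau$ with $\rho^{-1/2}\ln n\ln(2/\rho)$. For $P=(I+J)/2$, these are $O(1)$ and $\Theta(\ln n)$. For the lazy walk on a hypercube, they are $O(\ln n\ln\ln n)$ and $\Theta((\ln n)^{3/2}\ln\ln n)$. On slowly mixing networks such as cycles, Ascent-FTRL remains better.

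The second observation covers the whole stable range.

**Theorem 3.4.** Suppose $\gamma\beta\le2(1-\delta)\gamma_*$ for some $\delta\in(0,1/2]$. Let $\theta=\delta\gamma\rho/16$ and $\eta_t=\eta$. Then
$$\frac1n\sum_i\mathbb ER(T,i)\le\frac{nD^2}{2\eta}+\frac{14n\eta G^2T}{\theta},\qquad \max_i\mathbb ER(T,i)\le\frac{nD^2}{2\eta}+\frac{14n^{3/2}\eta G^2T}{\theta}.$$
Tuning $\eta$ for each bound gives $O(nGD\sqrt{T/\theta})$ and $O(n^{5/4}GD\sqrt{T/\theta})$, respectively.

### 3.3 Lower Bounds

Take $\mathcal X=[-D/2,D/2]$. For a given network, compressor and $\gamma$, define
$$\mathcal R_T=\inf_{\eta>0}\ \sup_{(f_{t,j})}\ \max_{i}\ \mathbb ER(T,i).$$
Here (1) uses the constant learning rate $\eta$, and the supremum is over fixed loss sequences satisfying Assumption 2. We say that a compressor has *linear mean* $p$ if $\mathbb E\,\mathcal C(v)=pv$ for all $v$. The identity map, randomized gossip and rescaled unbiased quantizers all have this property.

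First, Theorem 3.2 is tight on every network.

**Theorem 3.5.** Fix any network, any compressor with linear mean, and any $\gamma<2\gamma_*/\beta$. For all sufficiently large $T$,
$$\mathcal R_T\ge2^{-13}nGD\sqrt{\tau T/\gamma}.$$

Second, the condition $\gamma\le\gamma_*$ cannot be relaxed by any constant factor.

**Theorem 3.6.** Let $\gamma_*<\gamma<2\gamma_*$ and $\mathcal C(v)=(1+q)v$. There are constants $\alpha,c>0$ and a sequence of networks, with $n\to\infty$, bounded degrees and $\inf\rho>0$, on which
$$\mathcal R_T\ge c\,n^{1+\alpha}GD\sqrt T\qquad\text{for all }T\ge T_0(n).$$
The constants and the networks depend only on $\gamma$ and $\omega$. One can take $\alpha\to1/4$ as $\gamma\uparrow2\gamma_*$.

Third, the stable range in Theorem 3.4 is exact on every network.

**Theorem 3.7.** If $\gamma\beta\ge2\gamma_*$, there is a deterministic compressor for which $\mathcal R_T\ge2^{-11}\gamma_*^2\,nGDT$ for all $T\ge2$.

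**Remark.** On the networks of Theorem 3.6, reducing $\gamma$ to $\gamma_*$ lowers the regret to $O(n\sqrt{T\ln n})$. A change of the step size by less than a factor of two therefore changes the regret by a power of $n$. The theorem also shows that no exponent below $5/4$ is valid throughout the range of Theorem 3.4.

The cause is amplification of compression errors; projections enter the proof only as a remainder term. The networks contain a tree with branching number $k$. An oscillation can grow by a factor between $1$ and $\sqrt k$ at each step toward the root. Its amplitude then increases even though its total energy per level decreases.

## 4 Extension to Random Sparsification

The map in Theorem 3.6 is extremal for Assumption 3, but it saves no bits. The intermediate phase also exists for standard compressors. Randomized gossip outputs $v$ with probability $\omega$ and $0$ otherwise. Rand-$k$ keeps a random fraction $\omega=k/d$ of the coordinates.

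**Theorem 4.1.** Let $\frac{\omega}{2-\omega}<\gamma<2\gamma_*$, an interval that is nonempty for every $\omega\in(0,1)$. Then the lower bound of Theorem 3.6 holds, with some $\alpha>0$, for randomized gossip. It also holds for Rand-$k$ on $\mathcal X=[-D/2,D/2]\times\{0\}^{d-1}$.

**Remark.** The interval contains $\gamma=1$ whenever $8/9<\omega<1$. For example, take $\omega=0.99$. The undamped algorithm is stable on every network, but its regret is polynomially super-linear in $n$ on some expanders. The choice $\gamma=0.8<\gamma_*=9/11$ removes the effect on all networks.

## 5 Conclusion

Over the class of $\omega$-contractive compressors, DC-DOGD has regret nearly linear in $n$ on all expanders exactly when $\gamma\le\gamma_*$. In that range its regret is determined by the mixing time. Between $\gamma_*$ and $2\gamma_*$, a stable network can contain a learner whose regret is polynomially larger. Our lower bounds concern convex losses, constant learning rates and long horizons. The exact exponent inside the intermediate phase remains open, as do the thresholds of particular compressors such as Top-$k$.

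## A Proof of Theorems

### A.1 Proof of Theorems 3.2–3.4

**Notation.** We treat convex losses as the case $\mu=0$. Suppose that $\delta\in(0,1/2]$ and
$$\gamma\beta\le2(1-\delta)\gamma_*,\qquad \theta=\frac{\delta\gamma\rho}{16},\qquad \frac1{\eta_t}=\frac1\eta+\mu(t-1),\qquad \mu\eta\le\frac\theta8.\tag{4}$$
Then $\theta\le\delta\gamma_*/8$ and $(1-\mu\eta)\eta_t\le\eta_{t+1}\le\eta_t$. We measure errors from the slowly moving point
$$y(1)=0,\qquad y(t+1)=(1-\theta)y(t)+\theta\bar x(t)\in\mathcal X.$$
Write $S_i(t)=S_i(t;y(t))$, $H_i(t)=\|\hat x_i(t)-y(t)\|^2$ and $A=G^2\sum_{t=1}^T\eta_t$. Note that $H_i\le2S_i$ and $S_i\le2H_i+3E_i$. All second moments are finite, by induction on $t$.

We use three lemmas, proved in Appendix B.

**Lemma A.1.** Under (4), $\mathbb E\bar S(t)\le20\eta_t^2G^2/\theta^2$ and $\mathbb E\|y(t+1)-y(t)\|^2\le20\eta_t^2G^2$.

**Lemma A.2.** Under (4),
$$\frac{\mathbb ER(T,i)}n\le\frac{D^2}{2\eta}+\frac{9A}\theta+G\sum_{t=1}^T\sqrt{\mathbb ES_i(t)}.$$

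**Lemma A.3 (Maximum principle).** If $h\in[0,\infty)^n$ and $(Lh)_i\le b$ for all $i$, then $\max_ih_i\le2\bar h+4\tau b$.

Theorem 3.4 follows from Lemmas A.1 and A.2. Use Jensen's inequality for the average and $S_i\le n\bar S$ for the maximum.

For the other two theorems, let $\gamma\le\gamma_*$, $\delta=1/2$ and $\varepsilon=\gamma/(400\tau)$. Both learning rates satisfy $\mu\eta\le\varepsilon$. Since $\beta\le1$ and $\tau\ge1/\rho$, condition (4) holds. Moreover, $\gamma\le1-q$ and $\varepsilon\le(1-q)/2$. Define
$$h_i=\sum_{t=1}^T\frac{\mathbb EH_i(t)}{\eta_t},\quad s_i=\sum_{t=1}^T\frac{\mathbb ES_i(t)}{\eta_t},\quad \mathcal E_i=\sum_{t=1}^T\frac{\mathbb EE_i(t)}{\eta_t},\quad M=\max_ih_i+\frac A{\gamma^2}.$$

**Step 1: the replicas control the decisions.** Write $m_i=\gamma((P\hat x)_i-y(t))-\gamma(\hat x_i-y(t))-\eta_tg_i$. By convexity of the squared norm,
$$\|m_i\|^2\le3\big(\gamma^2(PH)_i+\gamma^2H_i+\eta_t^2G^2\big).\tag{5}$$
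Divide (2) by $\eta_t$, sum over $t<T$, and use $E_i(1)=0$. This gives
$$(1-\varepsilon)\mathcal E_i\le q\mathcal E_i+\frac{6\gamma^2M}{1-q}.$$
Hence $\mathcal E_i\le12M$ and $s_i\le2h_i+3\mathcal E_i\le38M$.

**Step 2: $h$ is almost subharmonic.** Since $1/\gamma_*\le1/\gamma$, completing the square gives
$$2\langle m_i,\hat x_i-y\rangle+\frac{\|m_i\|^2}{\gamma_*}\le\gamma\left\|(P\hat x)_i-y-\frac{\eta_tg_i}\gamma\right\|^2-\gamma\|\hat x_i-y\|^2.$$
Taking $y=y(t)$ in (3), we obtain
$$\gamma(LH(t))_i\le S_i(t)-S_i(t+1;y(t))+2\eta_tG\sqrt{(PH(t))_i}+\frac{\eta_t^2G^2}\gamma+\xi_i(t).\tag{6}$$
Divide by $\eta_t$, sum over $t\le T$, and take expectations. By Cauchy–Schwarz, the last three terms contribute at most $2\sqrt{AM}+A/\gamma\le3\sqrt{AM}$.

For the first two terms, use $S_i(1)=0$, $\mu\le\varepsilon/\eta_t$ and $\|a\|^2-\|b\|^2\le2\|a\|\|a-b\|$. Their contribution is at most
$$\sum_{t=2}^T\mathbb E\left[\frac{S_i(t)}{\eta_t}-\frac{S_i(t;y(t-1))}{\eta_{t-1}}\right]\le\varepsilon s_i+2\sum_{t=2}^T\frac{\mathbb E\big[\sqrt{S_i(t)}\,\|y(t)-y(t-1)\|\big]}{\eta_{t-1}}\le\varepsilon s_i+9\sqrt{As_i}.$$
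The last step uses Lemma A.1 and Cauchy–Schwarz. Together with Step 1, this yields
$$\gamma(Lh)_i\le38\varepsilon M+59\sqrt{AM}\qquad\text{for every }i.$$

**Step 3: the maximum principle.** Lemma A.1 gives $\bar h\le40A/\theta^2$. By Lemma A.3,
$$M\le\frac A{\gamma^2}+\frac{80A}{\theta^2}+0.38M+\frac{236\tau}\gamma\sqrt{AM}.$$
Since $1/\theta\le32\tau/\gamma$ and $\tau\ge1$, it follows that $M=O(A\tau^2/\gamma^2)$. Therefore $G\sum_t\sqrt{\mathbb ES_i(t)}\le\sqrt{As_i}=O(A\tau/\gamma)$, and Lemma A.2 gives
$$\mathbb ER(T,i)\le\frac{nD^2}{2\eta}+O\left(\frac{n\tau A}\gamma\right).$$
For Theorem 3.2, substitute $A=\eta G^2T$. For Theorem 3.3, we have $\eta=\varepsilon/\mu$ and $A\le G^2\ln(T+1)/\mu$. Strong convexity and the gradient bound force the diameter of $\mathcal X$ to be at most $2G/\mu$, so we may replace $D$ by $2G/\mu$. ∎

### A.2 Proof of Theorem 3.5

Let the compressor have linear mean $p$. Jensen's inequality gives $|1-p|\le q<1$. For a complex number $z$ with $|z|=1$, set
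$$\kappa(z)=\frac{pz}{z-1+p},\qquad F(z)=(z-1)I+\gamma\kappa(z)L.$$
If $F(z)$ is invertible on $\mathbf 1^\perp$, let $B(z)$ be its inverse there, extended by $B(z)\mathbf 1=0$. Thus $B(z)F(z)=I-J$.

**Lemma A.4.** Suppose that $\gamma\beta<2\gamma_*$ and that $B(z)$ is defined. For all sufficiently large $T$,
$$\mathcal R_T\ge2^{-13}nGD\sqrt{\|B(z)\|_\infty T}.$$

The theorem follows by taking $z=1$, since $B(1)=L^\dagger/\gamma$. ∎

### A.3 Proof of Theorems 3.6 and 4.1

**Lemma A.5.** Fix an integer $k\ge4$, let $w=(\sqrt k+1)^{-2}$, and let $\Lambda\in\mathbb C\setminus[0,1]$. Suppose that both roots of
$$k\zeta^2-(k+1-\Lambda/w)\zeta+1=0\tag{7}$$
have modulus less than some $b<1$. Then there are arbitrarily large networks satisfying Assumption 1, with degrees at most $k+1$ and $\rho\ge w/100$, such that
$$\|(L-\Lambda I)^{-1}(I-J)\|_\infty\ge c\,n^{\ln(1/b)/\ln k}.$$
Here $c>0$ does not depend on $n$.

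We prove the lower bound for every compressor with linear mean $p$ such that
$$\gamma_p:=\min\left\{\frac p{2-p},\frac{2-p}p\right\}<\gamma<2\gamma_*.$$
Write $F(z)=\gamma\kappa(z)(L-\Lambda I)$, where $\Lambda=(1-z)/(\gamma\kappa(z))$. For $z=e^{\mathrm i\varphi}$ with $0<\varphi<\pi$, direct calculation gives
$$\gamma p\Lambda=(2-p)(1-\cos\varphi)-\mathrm ip\sin\varphi,\qquad \operatorname{Re}\frac1\Lambda=\frac{\gamma p(2-p)}{(2-p)^2(1-\cos\varphi)+p^2(1+\cos\varphi)}.$$
The supremum of the last expression over $\varphi$ is $\gamma/(2\gamma_p)>1/2$. We can therefore fix $\varphi$ so that $\Lambda$ is not real and $\operatorname{Re}(1/\Lambda)>1/2$. The latter condition is equivalent to $|1-\Lambda|<1$.

As $k\to\infty$, the polynomial in (7), divided by $k$, tends to $\zeta^2-(1-\Lambda)\zeta$. Hence for some fixed $k$, both roots have modulus less than some $b<1$. Since $\beta\le1$, Lemma A.4 applies to the networks of Lemma A.5. It gives the claimed bound with
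$$\alpha=\frac{\ln(1/b)}{2\ln k}>0.$$

For Theorem 3.6, we have $p=1+q$ and $\gamma_p=\gamma_*$. To obtain the limiting exponent, take $z=-1$ and $k=4$ instead. Then $\Lambda=2\gamma_*/\gamma>1$, and (7) reads $4\zeta^2+(9\Lambda-5)\zeta+1=0$. As $\gamma\uparrow2\gamma_*$, both roots tend to $-1/2$. Thus we may take $b\to1/2$, which gives $\alpha\to1/4$.

For Theorem 4.1, we have $p=\omega$ and $\gamma_p=\omega/(2-\omega)=(1-q^2)/(1+q^2)$. This is less than $2\gamma_*$ because $(1+q)^2<2(1+q^2)$. For Rand-$k$, use losses that depend only on the first coordinate. All vectors in (1) are then supported on that coordinate, where Rand-$k$ acts as randomized gossip. ∎

### A.4 Proof of Theorem 3.7

Rescale so that $G=1$ and $\mathcal X=[-1,1]$. This divides the regret by $GD/2$. Let $a=\gamma\beta/2\in[\gamma_*,1]$ and $\sigma=(1-a)/(1+a)\in[0,q]$. We use the compressor $\mathcal C(v)=(1+\sigma)v$.

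If $\eta<1/(2T)$, take $f_{t,j}(x)=-x$. All learners follow the same trajectory, which stays below $1/2$. The regret is therefore at least $nT/2$.

Otherwise, let $u=1/(4T)\le\eta/2$. Choose an eigenvector $X$ with $LX=\beta X$ and $X_i=\max_j|X_j|=1$ for some $i$. Then $\sum_jX_j=0$. Define scalars by $\chi_1=\hat\chi_1=0$ and
$$\chi_{t+1}=\chi_t-2a\hat\chi_t+(-1)^tu,\qquad \hat\chi_{t+1}=(1+\sigma)\chi_{t+1}-\sigma\hat\chi_t.$$
Write $\chi_{t+1}=(-1)^tuZ_t$. Eliminating $\hat\chi$ gives $Z_0=0$, $Z_1=1$ and
$$(Z_{t+1}-Z_t)+\sigma(Z_t-Z_{t-1})=1-\sigma.$$
Hence $Z_t=at+(1-a)\sum_{\ell=0}^{t-1}(-\sigma)^\ell\in[at,t]$. In particular, $|\chi_t|\le1/4$ for $t\le T+1$.

Now take
$$f_{t,j}(x)=-(-1)^t\frac u\eta X_jx+\frac18(x-\chi_tX_j)^2.$$
These losses satisfy Assumption 2. By induction, (1) produces $x(t)=\chi_tX$ and $\hat x(t)=\hat\chi_tX$. The global loss is $nx^2/8$ plus a constant, so for $T\ge2$,
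$$R(T,i)=\frac n8\sum_{t=1}^T\chi_t^2\ge\frac{na^2u^2}8\sum_{t=0}^{T-1}t^2\ge\frac{na^2u^2T^3}{64}\ge\frac{n\gamma_*^2T}{1024}.\qquad∎$$

## B Proof for Supporting Lemmas

### B.1 Proof of Lemma 3.1

We omit $i$ and $t$, and use a superscript $+$ for the next round. Let $\Delta=x^+-x$ and $\xi=E^+-q\|e+\Delta\|^2$. The input to the compressor is $e+\Delta$, so Assumption 3 gives $\mathbb E\xi\le0$. Since $x\in\mathcal X$, nonexpansiveness of the projection gives $\|\Delta\|\le\|m\|$. Now (2) follows from
$$\|e+\Delta\|^2\le\frac{\|e\|^2}q+\frac{\|\Delta\|^2}{1-q}.$$
For $y\in\mathcal X$, nonexpansiveness also gives
$$\|x^+-y\|^2\le\|x-y\|^2+2\langle m,\hat x-y\rangle+2\langle m,e\rangle+\|m\|^2.$$
Use $2\langle m,e\rangle\le(1-q)E+\frac q{1-q}\|m\|^2$ and add (2). The coefficient of $\|m\|^2$ becomes $1+\frac{2q}{1-q}=1/\gamma_*$, which proves (3). ∎

### B.2 Proof of Lemma A.1

Fix $t$, and let $U=\eta_tG$ and $Q=\frac1n\sum_i\langle\hat x_i,(L\hat x)_i\rangle\ge0$. Since $\mathbf 1^\top L=0$,
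$$\frac1n\sum_i\langle m_i,\hat x_i-y\rangle=-\gamma Q-\frac{\eta_t}n\sum_i\langle g_i,\hat x_i-y\rangle.\tag{8}$$
Young's inequality and $L^2\preceq\beta L$ give
$$\frac1{n\gamma_*}\sum_i\|m_i\|^2\le\frac{\gamma^2\beta Q}{\gamma_*(1-\delta/2)}+\frac{2U^2}{\delta\gamma_*}\le(2-\delta)\gamma Q+\frac{2U^2}{\delta\gamma_*}.\tag{9}$$

Define $\Psi(t;y)=\bar S(t;y)+\frac\delta2\bar E(t)$. Add $\delta/2$ times (2) to (3), and average over the learners. We have $\frac q{1-q}\le\frac1{2\gamma_*}$, $(1+\delta/4)(2-\delta)\le2-\delta/2$ and $3/(\delta\gamma_*)\le1/\theta$. Thus (8) and (9) yield
$$\Psi(t+1;y)\le\Psi(t;y)-\frac\delta2\big(\gamma Q+(1-q)\bar E\big)+2U\sqrt{2\Psi(t;y)}+\frac{U^2}\theta+\left(1+\frac\delta2\right)\bar\xi.\tag{10}$$

Decompose $\Psi(t;y)=V+\|\bar x-y\|^2$, where
$$V=\frac1n\sum_i\|x_i-\bar x\|^2+\left(1+\frac\delta2\right)\bar E\le\frac{2Q}\rho+4\bar E.$$
The inequality uses $x_i=\hat x_i+e_i$ and the spectral gap. Since $\gamma\rho\le2\gamma_*\le2(1-q)$, the quantity subtracted in (10) is at least $\theta V$.

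Apply (10) with $y=y(t+1)$, and note that $\bar x(t)-y(t+1)=(1-\theta)(\bar x(t)-y(t))$. With $\Psi_t=\Psi(t;y(t))$, we get
$$\mathbb E\Psi_{t+1}\le\mathbb E\left[(1-\theta)\Psi_t+2U\sqrt{2\Psi_t}\right]+\frac{U^2}\theta\le\left(1-\frac\theta2\right)\mathbb E\Psi_t+\frac{5U^2}\theta.$$
Since $\Psi_1=0$ and $\eta_{t+1}^2\ge(1-\theta/4)\eta_t^2$, induction gives $\mathbb E\Psi_t\le20\eta_t^2G^2/\theta^2$. Both claims follow, because $\bar S(t)\le\Psi_t$ and $\|y(t+1)-y(t)\|^2\le\theta^2\Psi_t$. ∎

### B.3 Proof of Lemma A.2

Let $x^*$ be the best decision in hindsight. By the gradient bound and (strong) convexity,
$$f_{t,j}(x_i)-f_{t,j}(x^*)\le G\|x_i-y(t)\|+G\big(\|x_j-y(t)\|+\|e_j\|\big)+\langle g_j,\hat x_j-x^*\rangle-\frac\mu2\|x_j-x^*\|^2.$$
Average over $j$, sum over $t$, and take expectations. The first term contributes at most $G\sum_t\sqrt{\mathbb ES_i(t)}$. The second is at most $G\sqrt{2S_j(t)}$, so it contributes at most $7A/\theta$ by Lemma A.1.

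Inequality (3) holds pathwise for all $y$, so it applies to $x^*$ even when $x^*$ is random. With (8) and (9), it gives
$$\frac1n\sum_j\langle g_j,\hat x_j-x^*\rangle\le\frac{\bar S(t;x^*)-\bar S(t+1;x^*)+\bar\xi(t)}{2\eta_t}+\frac{\eta_tG^2}{\delta\gamma_*}.$$
Sum by parts, using $1/\eta_t-1/\eta_{t-1}=\mu$ and $\bar S(1;x^*)\le D^2$. The third and fourth terms together then contribute at most
$$\frac{D^2}{2\eta}+\frac\mu2\sum_t\mathbb E\bar E(t)+\frac A{\delta\gamma_*}\le\frac{D^2}{2\eta}+\frac{10\mu\eta A}{\theta^2}+\frac A{8\theta}\le\frac{D^2}{2\eta}+\frac{2A}\theta.\qquad∎$$

### B.4 Proof of Lemma A.3

Let $\lambda=1/(2\tau)$ and
$$K=\lambda(\lambda I+L)^{-1}=\frac\lambda{1+\lambda}\sum_{k\ge0}\frac{P^k}{(1+\lambda)^k}.$$
This matrix is doubly stochastic. Applying it to $(\lambda I+L)h\le\lambda h+b\mathbf 1$ gives $h\le Kh+2\tau b\mathbf 1$. Moreover,
$$K-J=L^\dagger LK=\lambda L^\dagger(I-K),$$
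so $\|K-J\|_\infty\le2\lambda\tau=1$. Each row of $K-J$ sums to zero, so its positive entries sum to at most $1/2$. Therefore $\max_ih_i\le\bar h+\frac12\max_ih_i+2\tau b$. ∎

### B.5 Proof of Lemma A.4

Rescale so that $G=1$ and $\mathcal X=[-1,1]$. This preserves Assumption 3 and the linear mean. Let $b=\|B(z)\|_\infty>0$. We show that for large $T$ and every $\eta$, some loss sequence gives some learner expected regret at least $2^{-12}n\sqrt{bT}$.

Since $\gamma\beta<2\gamma_*$, Lemma A.1 applies with some $\theta>0$. In this proof, hidden constants and the required size of $T$ may depend on the network, $\gamma$, $\omega$, $p$ and $z$, but not on $\eta$.

**Case 1: $\eta<(bT)^{-1/2}$.** Take $f_{t,j}(x)=-x$. Lemma A.1 gives
$$\mathbb E\bar x(t)\le\mathbb E|y(t)|+\mathbb E|\bar x(t)-y(t)|\le5\eta(t+1/\theta).$$
For large $T$ we have $\eta\le\theta/20$, so $\mathbb E\bar x(t)\le1/2$ whenever $t\le1/(20\eta)$. The average regret is therefore
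$$n\sum_t\big(1-\mathbb E\bar x(t)\big)\ge n\min\left\{\frac T2,\frac1{80\eta}\right\},$$
which is enough.

**Case 2: $\eta\ge(bT)^{-1/2}$.** Let $\psi$ be a row of $B(z)$, say row $i$, with $\|\psi\|_1=b$. Choose numbers $\sigma_j$ of modulus one with $\psi_j\sigma_j=|\psi_j|$. If $z=\pm1$, then $\psi$ is real, and we choose the $\sigma_j$ to be real. Put $v=(I-J)\sigma$. Then $|v_j|\le2$ and $\sum_jv_j=0$. Also $\psi v=b$, because $\psi\mathbf 1=0$.

Take the losses
$$f_{t,j}(x)=\frac14\operatorname{Re}(z^tv_j)\,x+\frac1{32}\sqrt{x^2+T^{-2}},$$
which satisfy Assumption 2. Their linear parts cancel in the global loss. With $W=\max_j\sum_{t=1}^T\mathbb E|x_j(t)|$, it follows that
$$\max_j\mathbb ER(T,j)\ge n(W-1)/32.\tag{11}$$

Let $r_j(t)=x_j(t+1)-x_j(t)-m_j(t)$ be the projection error. For a sequence $u(t)$, write $\mathcal F[u]=\sum_{t=1}^Tz^{-t}\,\mathbb Eu(t)$.

The linear mean gives $\mathbb E\hat x(t+1)=(1-p)\mathbb E\hat x(t)+p\,\mathbb Ex(t+1)$. Since $|1-p|<1$, the sequence $\mathbb E\hat x(t)$ is bounded. Summing this recursion against $z^{-t}$ gives $\mathcal F[\hat x]=\kappa(z)\mathcal F[x]+O(1)$. Summing the recursion for $x$ in the same way gives
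$$F(z)\mathcal F[x]=-\eta\mathcal F[g]+\mathcal F[r]+O(1).$$
Multiply by $\psi$. The left side becomes $((I-J)\mathcal F[x])_i$, which has modulus at most $2W$. Hence
$$2W\ge\eta\,|\psi\mathcal F[g]|-b\max_j|\mathcal F[r_j]|-O(1).\tag{12}$$

The linear parts of the losses contribute $Tv/4$ to $\mathcal F[g]$ if $z=\pm1$, and $Tv/8+O(1)$ otherwise. The square roots contribute at most $T/32$ in modulus to each coordinate. Thus
$$|\psi\mathcal F[g]|\ge3bT/32-O(1).$$

It remains to bound the projection error. We have $|r_j(t)|\le|m_j(t)|$, and $r_j(t)\ne0$ implies $|x_j(t+1)|=1$. Hence $\sum_{t\le T}\Pr(r_j(t)\ne0)\le W+1$. By (5) and Lemma A.1, $\mathbb E|m_j(t)|^2\le C\eta^2$ for a constant $C$ independent of $t$, $T$ and $\eta$. Cauchy–Schwarz now gives
$$|\mathcal F[r_j]|\le\eta\sqrt{CT(W+1)}.$$

If $W+1>T/(1024C)$, then (11) is linear in $T$, and the claim holds for large $T$. Otherwise $|\mathcal F[r_j]|\le\eta T/32$, and (12) gives $W\ge b\eta T/32-O(1+\eta)$. By (11),
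$$\max_j\mathbb ER(T,j)\ge2^{-10}nb\eta T-O(1+\eta)\ge2^{-12}n\sqrt{bT}$$
for large $T$. ∎

### B.6 Proof of Lemma A.5

**The network.** Take a rooted tree of depth $N\ge2$ in which the root has $k+1$ children and every other internal node has $k$ children. The number of leaves, $(k+1)k^{N-1}$, is even, and $n\le2k^N$.

On the leaves, add a 3-regular graph whose Laplacian has second smallest eigenvalue at least $1/20$. Such a graph exists for all large $N$. Indeed, for each fixed $\epsilon>0$, the second adjacency eigenvalue of a random 3-regular graph is at most $2\sqrt2+\epsilon$ with probability tending to one (Friedman, 2008).

Let $\mathcal L$ be the Laplacian of the resulting graph, and set $P=I-w\mathcal L$. All degrees are at most $k+1<1/w$, so $P$ is symmetric and doubly stochastic.

**Positive semidefiniteness.** Let $\phi$ take the value $k^{-\ell/2}$ on level $\ell$, and let $|\mathcal L|$ be the entrywise absolute value of $\mathcal L$. The ratio $(|\mathcal L|\phi)_j/\phi_j$ equals

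- $(k+1)(1+k^{-1/2})$ at the root;
- $(\sqrt k+1)^2$ at the other internal nodes;
- $7+\sqrt k$ at the leaves.

For $k\ge4$, each of these is at most $1/w$. The spectral radius of $L=w\mathcal L$ is therefore at most one, so $P\succeq0$.

**Spectral gap.** Let $v\in\mathbb R^n$, shifted to have mean zero on the leaves. Let $a_\ell$ be the norm of $v$ restricted to level $\ell$. Let $d_\ell^2$ be the sum of the squared differences of $v$ across the edges between levels $\ell$ and $\ell+1$. Every internal node has at least $k$ children, so the triangle inequality gives
$$\sqrt k\,a_\ell\le a_{\ell+1}+d_\ell\qquad(\ell<N).$$
Hence $\|a\|\le a_N+\frac12(\|a\|+\|d\|)$, that is, $\|v\|\le2a_N+\|d\|$. Since $a_N^2\le20\,v^\top\mathcal Lv$ and $\|d\|^2\le v^\top\mathcal Lv$, we obtain
$$\|(I-J)v\|^2\le\|v\|^2\le100\,v^\top\mathcal Lv.$$
This proves $\rho\ge w/100$.

**Amplification.** Let the vector $X$ take the value $X_\ell$ on level $\ell$, where
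$$X_0=1,\qquad X_1=1-\frac\Lambda{w(k+1)},\qquad kX_{\ell+1}=\left(k+1-\frac\Lambda w\right)X_\ell-X_{\ell-1}.$$
The characteristic equation of this recurrence is (7), so $|X_\ell|\le Cb^\ell$ with $C$ independent of $N$.

The vector $Y=(L-\Lambda I)X$ vanishes at every internal node. At a leaf, it equals $w(X_N-X_{N-1})-\Lambda X_N=O(b^N)$. The matrix $L-\Lambda I$ is invertible because $\Lambda\notin[0,1]$, and
$$(L-\Lambda I)^{-1}(I-J)Y=(I-J)X.$$
For large $N$, the right side has an entry of modulus at least $|X_0-X_N|/2\ge1/4$. Consequently,
$$\|(L-\Lambda I)^{-1}(I-J)\|_\infty=\Omega(b^{-N})=\Omega\big(n^{\ln(1/b)/\ln k}\big).\qquad∎$$
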